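# Ockham's Razor, Suspension of Judgment, and Direct Convergence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns two norms of inquiry: the preference for *simple* theories, and the demand that one approach the truth *directly*. The main theorem of Genin (2015) is that the second norm mandates the first. A convergent method that never returns to a rejected opinion obeys a "vertical" form of Ockham's razor. A convergent method that reverses its opinion only in ways forced on every convergent method obeys a "horizontal" form.

We give an elementary proof of that theorem, with Genin's definitions and no added hypotheses. We also shorten the proof of its companion, which characterizes the solvable problems and shows that each has a refinement solvable without cycles. No outside result is used. Throughout, G*n* denotes Proposition *n* of Genin (2015).

### 1.1 Simplicity and Direct Convergence

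The justification of Ockham's razor by efficient convergence is due to Kelly (2004, 2007). Genin's version consists of G21, G22 and G30. The first two concern cycles. Their proofs take a few lines, and we repeat the arguments without claiming any improvement.

The difficulty lies in G30, on reversals. To show that a reversal is avoidable, one must produce a convergent method that avoids it. Genin assembles that method from solutions to two subproblems. His proof therefore passes through a characterization of forcible sequences (G28), a restriction lemma, the characterization of solvability (G16), and a theorem of Allouche (1996) on constructible sets.

We dispense with all four. The offending method already converges, so we keep it and have it suspend judgment wherever it risks the reversal. The resulting proof is one paragraph, and it uses no countability assumption.[^1]

### 1.2 Solvability and Belief Revision

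The characterization of solvability is due, in various settings, to Kelly (1996), de Brecht and Yamamoto (2009), Baltag, Gierasimczuk and Smets (2016), and Genin (G16). The existence of cycle-free refinements (G26, G27) rests on a construction of Baltag et al. They first make a locally closed cover disjoint, and then refine it recursively into a "pseudo-stratification." A further acyclicity argument gives them a linear plausibility order. We obtain the partition and the order together, from a single decision tree.

### 1.3 The Plan of the Paper

Section 2 fixes the definitions, and Section 3 proves the main theorem. Nothing later is needed for that proof. Section 4 proves the companion theorem. Section 5 recovers G28 by suspension of judgment and examines Genin's characterization of the problems with reversal optimal solutions (G34, G35). That characterization is false as stated, so we give counterexamples and prove a corrected form of G34. Section 6 concludes.

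## 2 Problems, Methods, and Norms

### 2.1 Convergence

**Definition 1.** A ***problem*** is a triple $(W,\mathcal O,\mathcal Q)$. Here $W$ is a set of worlds, $\mathcal O$ is a countable cover of $W$ closed under nonempty binary intersections, and $\mathcal Q$ is a ***question***, that is, a countable partition of $W$ into ***answers***.

The nonempty members of $\mathcal O$ are called *states*, and the letters $E,F,G$ range over them. They form a basis for a topology on $W$, whose closure operator is written $\overline X$. We write $\mathcal Q(X)$ for the union of the answers that meet $X$, and $\mathcal Q(w)$ for the answer containing $w$.

A property of states holds *eventually in $w$* iff, for some $E\ni w$, it holds of every $F$ with $w\in F\subseteq E$. If finitely many properties each hold eventually in $w$, so does their conjunction.

**Definition 2.** A ***method*** assigns a set $\lambda(E)\subseteq W$ to each state. Put $\lambda^*(E)=\mathcal Q(\lambda(E))$. As in Genin (2015), methods are required to be ***deductively cogent***: $\varnothing\ne\lambda^*(E)\subseteq\mathcal Q(E)$. A method is a ***solution*** iff, in each world $w$, eventually $\lambda^*(F)=\mathcal Q(w)$.

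Cogency ensures that every answer contained in $\lambda^*(E)$ meets $E$. A method *suspends judgment* at $E$ when it outputs $E$ itself, which is always cogent. Directly from the definition, every solution satisfies:

$$\text{if } w\in E, \text{ there is } F \text{ with } w\in F\subseteq E \text{ and } \lambda^*(F)=\mathcal Q(w). \tag{1}$$

### 2.2 Reversals and Cycles

**Definition 3.** A ***reversal sequence*** of $\lambda$ is a sequence $(\lambda^*(E_1),\dots,\lambda^*(E_n))$, with $E_1\supseteq\dots\supseteq E_n$, whose adjacent terms are disjoint. It is a ***cycle*** iff $n>1$ and its last term is contained in its first. A method with no cycles is ***cycle free***.

**Definition 4.** A sequence $(A_1,\dots,A_n)$ is ***forcible*** iff every solution has a reversal sequence $(B_1,\dots,B_n)$ with $B_i\subseteq A_i$ for all $i$. A solution is ***reversal optimal*** iff all of its reversal sequences are forcible.

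**Definition 5.** A method is ***reversal monotone*** iff $\lambda^*(F)$ meets $\lambda^*(E)$ whenever $F\subseteq E$ and $F$ meets $\lambda^*(E)$. It is ***rationally monotone*** iff $\lambda^*(F)\subseteq\lambda^*(E)$ under the same hypotheses.

These are Genin's two postulates of belief revision, with the conjunct $\mathcal Q(F)$ omitted because cogency makes it redundant. Rational monotonicity implies reversal monotonicity.

### 2.3 The Two Razors

Genin calls $X$ *simpler* than $Y$ when $X\subseteq\overline Y$. So a set is downward closed in simplicity exactly when it is closed.

**Definition 6.** A method is ***vertical Ockham*** iff $E\cap\overline{\lambda^*(E)}\subseteq\lambda^*(E)$ for every $E$. It is ***horizontal Ockham*** iff $\lambda^*(E)$ meets $\overline B$ for every $E$ and every answer $B$ that meets $E$.

## 3 The Necessity of Ockham's Razor

**Proposition 1 (Main Theorem; G21, G22, G30).** *Let $\lambda$ be a solution.*

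1. *$\lambda$ is cycle free iff it is reversal monotone.*
2. *If $\lambda$ is reversal monotone, it is vertical Ockham.*
3. *If $\lambda$ is reversal optimal, it is horizontal Ockham.*

*Proof of 1.* Suppose $\lambda$ has a cycle along $E_1\supseteq\dots\supseteq E_n$. By cogency, $E_n$ meets $\lambda^*(E_n)\subseteq\lambda^*(E_1)$. Hence $E_2$ meets $\lambda^*(E_1)$, although $\lambda^*(E_2)$ does not. Conversely, suppose $F\subseteq E$ meets $\lambda^*(E)$ and $\lambda^*(F)$ does not. Applying (1) to a world of $F\cap\lambda^*(E)$ gives $G\subseteq F$ with $\lambda^*(G)\subseteq\lambda^*(E)$. Then $\lambda$ has a cycle along $E,F,G$.

*Proof of 2.* Let $w\in E\cap\overline{\lambda^*(E)}$, and take $F$ as in (1). As a neighborhood of $w$, the state $F$ meets $\lambda^*(E)$. So $\lambda^*(F)=\mathcal Q(w)$ meets $\lambda^*(E)$, and therefore $w\in\lambda^*(E)$.

*Proof of 3.* Let $A=\lambda^*(E)$, and suppose that some answer $B$ meets $E$ while $A\cap\overline B=\varnothing$. By (1), $(A,B)$ is a reversal sequence of $\lambda$. Define

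$$\mu(F)=\begin{cases}F&\text{if }\lambda^*(F)\subseteq A\text{ and }F\text{ meets }B,\\ \lambda(F)&\text{otherwise.}\end{cases}$$

In a world of $A$, eventually $F$ misses $B$, because the world lies outside $\overline B$. In a world $w\notin A$, eventually $\lambda^*(F)=\mathcal Q(w)\not\subseteq A$. So in every world $\mu$ eventually agrees with $\lambda$, and $\mu$ is a solution. Under either clause, $\mu^*(F)\not\subseteq A$ whenever $F$ meets $B$. Thus, if $\mu^*(F)\subseteq A$, then $F$ misses $B$, and by cogency no $G\subseteq F$ has $\mu^*(G)\subseteq B$. So $(A,B)$ is not forcible, and $\lambda$ is not reversal optimal. □

## 4 Solvability Without Cycles

A set is *locally closed* iff it is a difference of two open sets. It is $\Delta^0_2$ iff both it and its complement are countable unions of locally closed sets. A question $\mathcal R$ *refines* $\mathcal Q$ iff each answer of $\mathcal R$ lies within an answer of $\mathcal Q$.

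**Proposition 2 (G16, G26, G27).** *The following are equivalent.*

1. *$(W,\mathcal O,\mathcal Q)$ has a solution.*
2. *Every answer is $\Delta^0_2$.*
3. *$\mathcal Q$ is refined by a question whose answers are locally closed.*
4. *$\mathcal Q$ is refined by a question $\mathcal R$ such that $(W,\mathcal O,\mathcal R)$ has a rationally monotone, cycle free, vertical Ockham solution.*

The idea is to query a fixed list of open sets until the replies settle the answer, and to regard "no" as more plausible than "yes."[^2]

*Proof.* That 3 implies 2 is immediate. That 4 implies 1 holds because a solution for a refinement is a solution for $\mathcal Q$.

To see that 1 implies 2, let $\lambda$ be a solution. Let $D(E)$ be the union of the states $F\subseteq E$ with $\lambda^*(F)\ne\lambda^*(E)$. If $w\in E\setminus D(E)$, then (1) gives $\mathcal Q(w)=\lambda^*(E)$. So each of the countably many locally closed sets $E\setminus D(E)$ meets at most one answer. They cover $W$, since $\lambda^*$ is eventually constant in each world. Hence each answer, and its complement, is a union of such sets.

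To see that 2 implies 3 and 4, list open sets $V_1,V_2,\dots$ so that each $w$ lies in some $V_i\setminus V_j\subseteq\mathcal Q(w)$. For a finite binary string $s$, put

$$U_s=\bigcap_{s_i=1}V_i,\qquad R_s=U_s\setminus\bigcup_{s_i=0}V_i,$$

where the empty intersection is $W$. Thus $w\in R_s$ iff $s$ is a prefix of the infinite string recording which $V_i$ contain $w$.

Call $s$ *decisive* iff $R_s$ is a nonempty subset of one answer. Let $S$ be the set of decisive strings with no decisive proper prefix. By the choice of the list, the string of each world has a decisive prefix, and so exactly one prefix in $S$. Therefore $\mathcal R=\{R_s:s\in S\}$ is a countable partition into locally closed sets that refines $\mathcal Q$. This proves 3.

Order $S$ lexicographically, with $0<1$. For $s,t\in S$,

$$t<s\quad\text{implies}\quad R_t\cap U_s=\varnothing. \tag{2}$$

Indeed, neither string is a prefix of the other, so at their first difference $t_i=0$ and $s_i=1$. Then $V_i$ contains $U_s$ and misses $R_t$.

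Let $\mu(E)$ be the least cell of $\mathcal R$ that meets $E$, if there is a least one, and let $\mu(E)=E$ otherwise. This method is cogent. If $w\in R_s$, then eventually $F\subseteq U_s$, and (2) gives $\mu(F)=R_s$. So $\mu$ solves $(W,\mathcal O,\mathcal R)$.

Finally, let $F\subseteq E$ meet $\mathcal R(\mu(E))$. If there is a least cell meeting $E$, it is also the least cell meeting $F$, so $\mu(F)=\mu(E)$. If there is none, cogency gives $\mathcal R(\mu(F))\subseteq\mathcal R(E)=\mathcal R(\mu(E))$. So $\mu$ is rationally monotone. By Proposition 1, it is cycle free and vertical Ockham. □

Statement (2) says that $\mathcal R$ is *linearly separated* in the sense of Baltag et al. (2016). The tree therefore replaces the passage through their Propositions 3 and 4 and Lemmas 1 and 2.

## 5 When Is Reversal Optimality Feasible?

### 5.1 Forcible Sequences

The device of Section 3 extends to sequences of any length.

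**Definition 7.** A ***pattern*** is a sequence $(A_1,\dots,A_n)$ of nonempty unions of answers whose adjacent terms are disjoint. Its ***kernel*** is $K_1$, where $K_n=A_n$ and $K_i=A_i\cap\overline{K_{i+1}}$. A method $\lambda$ ***realizes*** the pattern ***below*** $E$ iff there are states $E\supseteq E_1\supseteq\dots\supseteq E_n$ with $\lambda^*(E_i)\subseteq A_i$ for all $i$.

**Proposition 3 (G28).** *In a solvable problem, every solution realizes a given pattern below $E$ iff $E$ meets its kernel. The pattern is forcible iff its kernel is nonempty.*

*Proof.* ⇐: This is Genin's forcing argument. Given a solution $\lambda$ and $w\in E\cap K_1$, use (1) to find $E_1$ with $w\in E_1\subseteq E$ and $\lambda^*(E_1)\subseteq A_1$. If $n>1$, then $w\in\overline{K_2}$, so $E_1$ meets $K_2$ and the step can be repeated.

⇒: Fix a solution $\lambda$. Let $\mu$ agree with $\lambda$, except that it suspends judgment at $F$ whenever, for some $i<n$,

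$$\lambda^*(F)\subseteq A_i,\qquad F\text{ meets }K_{i+1},\qquad F\text{ misses }K_i.$$

For each $w$ and $i$, one of these conditions eventually fails: the first if $w\notin A_i$, the second if $w\notin\overline{K_{i+1}}$, and the third otherwise. So $\mu$ is a solution.

Suppose $\mu$ realizes the pattern along $E_1\supseteq\dots\supseteq E_n$. By cogency, $E_n$ meets $K_n$. If $E_{i+1}$ meets $K_{i+1}$, then so does $E_i$, whence $E_i\not\subseteq A_i$. The suspension clause therefore does not apply at $E_i$. So $\lambda^*(E_i)\subseteq A_i$, and the third condition must fail, which means that $E_i$ meets $K_i$. By descending induction, $E_1$ meets $K_1$. Since $\mu$ does not depend on $E$, both claims follow. □

### 5.2 Three Counterexamples

A *path* is a nonempty kernel of a pattern of single answers. Its *extensions* are the paths obtained by prefixing zero or more answers to the pattern. Every extension of $P$ lies in $\overline P$. The *trace* of $P$ on $F$ is $P\cap F$. Since $F$ is open, the nonempty traces of paths are exactly the paths of the problem restricted to $F$. Genin's two conditions can thus be stated as follows.

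**Definition 8.** A state $F$ is ***tree-like with root*** $Q\in\mathcal Q$ iff every path meeting $F$ has an extension whose trace is nonempty and closed in $F$, and every path with such a trace lies in $Q$. A problem is ***eventually tree-like*** iff, in each $w$, eventually $F$ is tree-like with root $\mathcal Q(w)$. It is ***simplicity driven*** iff, in each $w$, eventually $\mathcal Q(w)$ is the only answer whose trace on $F$ is nonempty and closed in $F$.

G34 and G35 assert that each of these conditions on a problem is equivalent to the existence of a reversal optimal solution. Neither condition is necessary, even when the answers are locally closed.

**Example 1.** Take Genin's parity problem: $W=\mathbb N$, the states are the tails $[n,\infty)$, and the answers are "even" and "odd." The method $\lambda(E)=\{\min E\}$ is a solution. Both answers are dense, so the kernel of any pattern is its first term, and $\lambda$ is reversal optimal. But the only paths are the two answers, and neither has a closed trace on any state. So both conditions fail.

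**Example 2.** Let $W=\mathbb N\times\{0,1\}$. The states are the sets $C\times\{0\}$ with $C$ cofinite, and the sets $[n,\infty)\times\{1\}$. The answers are $Q_n=\{n\}\times\{0,1\}$. They are locally closed, since each $\bigcup_{m\ge n}Q_m$ is open. Conjecturing the first $Q_n$ that meets the state is a solution. Its reversal sequences have indices $n_1<\dots<n_k$, so their kernels contain $(n_1,1)$, and it is reversal optimal. But infinitely many answers have nonempty closed traces on each $C\times\{0\}$. Again both conditions fail.

Being simplicity driven is not sufficient, either.

**Example 3.** Let $W=\{*\}\cup\mathbb N^2$, with singleton answers and states

$$T_n=\{*\}\cup\{(i,j):i\ge n\},\qquad S_{ij}=\{(i,k):k\le j\}.$$

Each $(i,j+1)$ lies in the closure of $\{(i,j)\}$. The only closed singleton of $T_n$ is $\{*\}$. The only closed singleton of $S_{ij}$, which is the least state containing $(i,j)$, is $\{(i,j)\}$. So the problem is simplicity driven. Any solution conjectures $\{*\}$ at some $T_n$. The answer $\{(n,0)\}$ meets $T_n$, but it misses $T_{n+1}$, so its closure omits $*$. Hence no solution is horizontal Ockham, and by Proposition 1 none is reversal optimal.

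### 5.3 A Corrected Characterization

In Example 2, a reversal made in one region is excused because it can be forced in another. The following notion rules that out.

**Definition 9.** A solution is ***reversal optimal at every state*** iff, whenever it has a reversal sequence along $E_1\supseteq\dots\supseteq E_n$, every solution realizes that sequence below $E_1$.

This implies reversal optimality. By Proposition 3, it says that the kernel of each such sequence meets $E_1$.

**Proposition 4.** *Every eventually tree-like problem has a solution that is reversal optimal at every state. The converse holds when the answers are locally closed.*

*Proof.* Following Genin, let $\lambda$ conjecture the root at tree-like states and suspend judgment elsewhere. A root is unique and meets its state, so $\lambda$ is a method, and by hypothesis it is a solution. Take a reversal sequence $(A_i)$ along $(E_i)$. By cogency, no reversal can follow a suspension, so $A_i$ is the root of $E_i$ for $i<n$. Shrink $A_n$ to a single answer, which can only shrink the kernel. Then $K_n$ is a path meeting $E_n$. If the path $K_{i+1}$ meets $E_{i+1}\subseteq E_i$, it has an extension meeting $A_i\cap E_i$. That extension lies in $\overline{K_{i+1}}$, so $K_i$ meets $E_i$. By descending induction, $K_1$ meets $E_1$.

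Conversely, let $\lambda$ be reversal optimal at every state, and let $Q=\mathcal Q(w)$ be locally closed. Eventually in $w$, we have that $\lambda^*(F)=Q$ and $Q\cap F$ is closed in $F$. Fix such an $F$, and a path $P$ meeting $F$, with pattern $(Q_1,\dots,Q_n)$.

We claim that $P'=Q\cap\overline P$ is an extension of $P$ meeting $F$. If $Q_1=Q$, then $P$ is relatively closed in $Q$, so $P'=P$. Otherwise, Proposition 3 shows that $(Q,Q_1,\dots,Q_n)$ is a reversal sequence of $\lambda$ starting at $F$, so its kernel $P'$ meets $F$.

The trace of $P'$ is closed in $F$. If the trace of $P$ is itself closed, then $\varnothing\ne P'\cap F\subseteq P\cap Q$, so $P\subseteq Q$. Thus $F$ is tree-like with root $Q$. □

Both qualifications are needed. The solution in Example 1 is reversal optimal at every state, and the answers in Example 2 are locally closed.

## 6 What Does a Violation Cost?

The proof of the main theorem tells a violator of the horizontal razor how to improve. By cogency, the method $\mu$ of Section 3 satisfies $\mu^*(F)\supseteq\lambda^*(F)$ at every state. So wherever $\mu$ reverses its opinion, $\lambda$ does too, and at least as sharply. Yet $\mu$ converges to the truth and never performs the reversal $(A,B)$. As far as reversals are concerned, the violator is strictly dominated by a copy of her own method that withholds the offending conjecture until the neglected answer is refuted.

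[^1]: The theory is developed further in Kelly, Genin and Lin (2016) and Genin and Kelly (2019). We have not had those texts at hand, so our detailed comparisons are with Genin (2015) and Baltag et al. (2016). Suspension of judgment already serves as a default clause in several of Genin's methods. Here it is used to repair an arbitrary given solution.

[^2]: The step from 1 to 2 is the usual locking argument, essentially as in G16. Coding points by membership in open sets is standard, and Baltag et al. (2016) use a lexicographic order within each stage of their recursion. Conjecturing the least surviving cell is their conditioning method, with suspension when no least cell exists. Lu (2026) uses a related order, the Kleene–Brouwer order on transcripts, to put online predictors in normal form.
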